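# A SHARP RATE OF CONVERGENCE FOR QUEUEING NETWORKS WITH ON/OFF CONTROLS IN HEAVY TRAFFIC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open single-class queueing networks in heavy traffic, with arbitrary feedback and buffers of order $1/\sqrt\epsilon$. Inputs, links and processors can be switched off at a positive fixed cost, and waiting and lost customers are charged. The arrival and service streams are renewal streams with atomless intervals and uniformly exponential residual tails. Their marginal rates, and the holding cost, are Lipschitz functions of the state. We show that the optimal cost is within $O(\epsilon^{1/4}\sqrt{\log(1/\epsilon)})$ of the value of an impulse control problem for a reflected diffusion. From the limit problem we build a randomized policy which is optimal to the same order. This holds for the average cost, and for the discounted cost when the network starts with all switches on and the buffers away from capacity. Nothing is assumed about the form of good policies for the limit. A two-processor example shows that the bound on the optimal costs cannot be improved, logarithm included.

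**Key Words:** queueing networks, heavy traffic, impulse control, reflected diffusions, rate of convergence, average cost.

## 1. Introduction

This paper concerns the accuracy of the heavy traffic approximation for the control problem of Kushner and Ramachandran [1]. An open network of the kind studied by Reiman [2] has finite buffers, and is managed by switching its inputs, links and processors off and on. As the traffic parameter $\epsilon$ tends to zero, the periods during which something is off shrink to points. The limit is a reflected diffusion with impulses, each of which can consist of several consecutive motions.

The main result of [1], Theorem 5.4, says that a nearly optimal policy for the limit is nearly optimal for the network when $\epsilon$ is small. It is proved for two processors in tandem and a discounted cost, and it gives no rate. It also postulates, in (A5.2) there, that the limit has nearly optimal feedback policies with piecewise smooth, transversal switching curves. General feedback is left aside, and the average cost is only commented on.

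Optimal costs have since been shown to converge for many other networks, mostly with singular or rate controls [3]–[7]. Recent work computes diffusion-based policies in high dimension and supports their near optimality numerically [8]. Optimality gaps have been bounded for many-server scheduling [9] and for a single server [10]. There are also error bounds for discrete approximations to stopping games [11], [12] and to impulse control without state constraints [13]. We know of no rate for networks with fixed switching costs and hard buffer limits, where an arbitrarily small overshoot can cost a fixed amount.

Put
$$\delta=\delta_\epsilon=\epsilon^{1/4}\sqrt{\log(1/\epsilon)}.$$
Under the assumptions of Section 2, for any number of processors and any open routing, we prove that the optimal average costs of the network and of the limit differ by at most $C\delta$. For discount rate $\beta$ the bound is $C\delta/\beta$, if the network starts with everything on and away from full buffers. A policy derived from the limit is optimal to the same accuracy. No analogue of (A5.2) is needed, and the order $\delta$ of the difference in values is attained in an example. For buffers of size $N$, the error is of order $\sqrt{\log N/N}$, and the policy keeps of order $\sqrt{N\log N}$ places free.

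The result does not contain that of [1] in every respect. There, time is discrete, the intervals need only have uniformly integrable squares, the variances can depend on the state, and the initial condition is arbitrary. Our policy is randomized and is not a state feedback. Also, [1] forbids closing the inputs of an empty queue. We drop that rule, so our infima are over a larger class of policies, and our example uses this freedom.

Several tools are borrowed. The noise is coupled block by block, as in [12], using the quantile inequality of [14]. Following a limit control with a short delay is in the spirit of [5]. Accumulated errors are removed by coupling through a change of measure [15], with a localized gain of the kind used in [16]. What is particular to the present problem is the handling of full buffers. We obtain a safety margin by Brownian scaling, transfer impulses between nearby states by letting one network lag behind the other, and bound the useful amount of switching in a short period by a deterministic constant.

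Section 2 describes the problem. Section 3 represents the network as a perturbed reflection problem. Section 4 defines the limit problem and proves the regularity that is needed. The main result is Theorem 5.4, and Section 6 shows that its rate is sharp.

## 2. Problem Description and Assumptions

There are $K$ processors. A customer served at $i$ is sent to $j$ with probability $p_{ij}$, and leaves with probability $p_{i0}$. Let $P=(p_{ij})_{i,j\ge1}$ and $R=I-P'$. Our time $t$ is real time $t/\epsilon$, and $X_i^\epsilon(t)$ is $\sqrt\epsilon$ times the number of customers at $i$. The state must remain in $G=\prod_i[0,B_i]$, where $B_i>0$. The *upper boundary* consists of the points of $G$ with some $x_i=B_i$.

As in [1], a processor generates potential services whether or not it is on or has customers. Each one is marked with a destination. It moves a customer if the processor is on and nonempty. If the processor is on and empty, we call it *wasted*.

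Each processor, each external input, and each link $i\to j$ with $j\ne i$ and $p_{ij}>0$ has a switch. A *mode* $m=(m_i,m_{0i},m_{ij})$ lists their positions, with 1 for on and with $m_{ii}=m_{i0}=1$. The mode with everything on is *normal*, and the others are *abnormal*. A *phase* is a period of constant mode. Each shut-off costs $k_i$, $k_{0i}$ or $k_{ij}$, and switching on is free. A customer who meets a closed input or link is lost, at cost $\sqrt\epsilon\,q_{0i}$ or $\sqrt\epsilon\,q_{ij}$. Holding cost accrues at rate $k(X^\epsilon)$.

**A2.1.** *(Heavy traffic.) The spectral radius of $P$ is less than one. The arrival rates $\lambda_i\ge0$ and service rates $\mu_i>0$ satisfy $\lambda=R\mu$.*

**A2.2.** *Each input with $\lambda_i>0$, and each processor, has a renewal process with mean interval $1/\lambda_i$ or $1/\mu_i$. These processes and the marks are mutually independent. Each interval $\xi$ has an atomless law, and for some $\kappa>0$ the quantity $E[e^{\kappa(\xi-u)}\mid\xi>u]$ is bounded in $u$.*

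**A2.3.** *At time $t$, the renewal processes are read at the clock values*
$$\frac1\epsilon\int_0^t\Big[1+\sqrt\epsilon\,\frac{a^i(X^\epsilon)}{\lambda_i}\Big]ds,\qquad \frac1\epsilon\int_0^t\Big[1+\sqrt\epsilon\,\frac{d^i(X^\epsilon)}{\mu_i}\Big]ds .$$
*The functions $a^i$, $d^i$ and $k\ge0$ are Lipschitz on $G$, and $a^i=0$ if $\lambda_i=0$.*

**A2.4.** *All fixed costs and loss prices are positive. The least fixed cost is denoted by $k_*$.*

**Comment on (A2.2) and (A2.3).** Phase-type, gamma and bounded atomless laws all qualify. The initial ages are arbitrary. With probability one, no two events coincide. We extend $a^i,d^i,k$ to the orthant by evaluating them at $x\wedge B$.

A policy $\pi$ is a left continuous, piecewise constant mode process which starts in the normal mode. It is *admissible* if it keeps $X^\epsilon$ in $G$ and is adapted to the history of the events and marks, together with independent randomization. Let $C^\epsilon(t)$ be the total cost on $[0,t)$. For $x\in G\cap\sqrt\epsilon\,\mathbb Z^K$, define
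$$V_\beta^\epsilon(\pi,x)=E\int_{[0,\infty)} e^{-\beta t}dC^\epsilon(t),\qquad \bar V^\epsilon(\pi,x)=\limsup_{T\to\infty}\frac{EC^\epsilon(T)}{T}.$$
Their infima over admissible policies are $V^\epsilon_\beta(x)$ and $\bar V^\epsilon(x)$.

Throughout, $0<\beta\le\beta_0$ with $\beta_0$ fixed, $|\cdot|$ is the maximum norm, and vector inequalities hold componentwise. The constants $C,c>0$, and the meaning of "small $\epsilon$", depend only on the data, on $\beta_0$ and on indicated parameters.

## 3. A Representation for $X^\epsilon(\cdot)$ and a Coupling

**The reflection map.** For a mode $m$, put
$$\lambda_i^m=m_{0i}\lambda_i,\qquad \mu_i^m=m_i\mu_i,\qquad R^m=I-(m_{ij}p_{ij})'.$$
We use the following facts ([17], [18, Theorem 7.2]). For each càdlàg input $\psi$ with $\psi(0)\ge0$, there is a unique pair $X=\psi+R^mY\ge0$ such that $Y$ is nondecreasing from 0 and $Y_i$ increases only when $X_i=0$. This $Y$ is the least nondecreasing function starting at 0 which makes $\psi+R^mY\ge0$. The map $\psi\mapsto(X,Y)$ is Lipschitz in the supremum norm, with a constant independent of the time interval.

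**The noise.** Let $\hat A_i$ be $\sqrt\epsilon$ times the number of potential arrivals at $i$, centered by $\lambda_i$ times the clock. Define $\hat S_{ij}$ in the same way from the potential services at $i$ with mark $j$, centered by $p_{ij}\mu_i$ times the clock. With $e_i$ the unit vectors, $e_0=0$ and $p_i=(p_{i1},\dots,p_{iK})'$, put
$$M^\epsilon=\sum_ie_i\hat A_i+\sum_{i\ge1,\,j\ge0}(e_j-e_i)\hat S_{ij},\qquad b=a-Rd,$$
$$\Sigma=\sum_i\lambda_ic_{ai}^2e_ie_i'+\sum_i\mu_i\big[c_{di}^2Re_ie_i'R'+\operatorname{diag}(p_i)-p_ip_i'\big].$$
Here $c_{ai},c_{di}$ are the coefficients of variation of the intervals. Since $c_{di}>0$ and $R$ is invertible, $\sigma=\Sigma^{1/2}$ is invertible.

Take any finite stopping time as the time origin, condition on the history up to it, and divide the future into *blocks* of length $\sqrt\epsilon$.

**Lemma 3.1.** *Under any policy, one can construct a standard Wiener process $W$ whose increments in a block are independent of the history before the block, and are computed at its end from the observed history and independent randomization. For small $\epsilon$, there is an event $\Omega^\epsilon$ of probability at least $1-\epsilon$ on which the following hold during $[0,1]$.*

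*(a) $|M^\epsilon-\sigma W|\le C\delta$.*

*(b) Each of $\hat A_i,\hat S_{ij},W$ oscillates by at most $C\delta$ on each interval of length $\sqrt\epsilon$.*

*(c) Among any $n\le\epsilon^{-1/2}$ consecutive wasted services at $i$, the number with mark $j$ is within $C\delta/\sqrt\epsilon$ of $np_{ij}$.*

**Proof.** Put $\nu=\epsilon^{-1/2}$. In this proof, $O(1)$ denotes a variable which is bounded in every $L^p$, uniformly in $\epsilon$ and in the history before the block.

Let $S_j$ be a sum of $j$ i.i.d. variables with mean $\bar\xi$, variance $s^2>0$ and a finite exponential moment. Let $\Phi$ be the normal distribution function. The quantile inequality ([14]; see [19]) says that, for large $j$ and $|z|\le c\sqrt j$,
$$\Phi\Big(z-C\frac{1+z^2}{\sqrt j}\Big)\le \mathbb P\{S_j\le j\bar\xi+zs\sqrt j\}\le\Phi\Big(z+C\frac{1+z^2}{\sqrt j}\Big).\tag{3.1}$$
So the quantile coupling with a standard normal $\zeta$ has error at most $C(1+\zeta^2)$ outside an exponentially unlikely event. Thus $S_j=j\bar\xi+s\sqrt j\,\zeta+O(1)$.

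For the associated renewal count $\Lambda(u)$ we have $\mathbb P\{\Lambda(u)<j\}=\mathbb P\{S_j>u\}$. If $j=u/\bar\xi+zs(u/\bar\xi^3)^{1/2}$ and $|z|\le c\sqrt u$, then $(j\bar\xi-u)/(s\sqrt j)$ is within $Cz^2/\sqrt u$ of $z$. Hence (3.1), and the $O(1)$ coupling, hold for $\Lambda(u)$ with its own centering and variance. By (A2.2), a delay changes the count by $O(1)$. Since the quantile coupling minimizes $L^p$ distances, the conclusion holds for delayed counts too.

In a block, each clock advances by between $\nu-C$ and $\nu+C$. Couple the count of each stream during the first $\nu-C$ clock units with a normal variable. These counts are conditionally independent, and the rest of the block contributes $O(1)$. Split the services among the destinations by successive binomial choices, and couple each choice conditionally with a new normal variable. The square root of each number of trials is deterministic up to $O(1)$.

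It follows that the increment of $\nu M^\epsilon$ in block $l$ is $\zeta_l+O(1)$, where $\zeta_l$ is centered, Gaussian and independent of the past. By the conditional variance formula, we can take its covariance to be $\nu\Sigma$. Give $W$ the increment $\sigma^{-1}\zeta_l/\nu$, and fill in the block with an independent Brownian bridge.

By Wald's identity, $\nu M^\epsilon$ becomes a martingale after adding a linear combination of the conditional mean residual intervals. These are bounded, by (A2.2). So, up to a bounded term, the values of $\nu(M^\epsilon-\sigma W)$ at the block ends are sums of at most $\nu+1$ martingale differences, each $O(1)$. Truncate them at $\nu^{1/4}$ and recenter. Except with probability $o(\epsilon)$, this changes the sums by at most 1. Bernstein's inequality for martingales then bounds their maximum by $C\sqrt{\nu\log\nu}$, except with probability $o(\epsilon)$. This gives (a) at the block ends.

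Bernstein's inequality and a union bound, over the polynomially many runs of at most $C\nu$ consecutive intervals or marks, give (b) for the counts. For $W$, (b) is standard. This also completes (a). Whether a service is wasted is decided before its mark is seen, so the marks of the wasted services at $i$ are i.i.d. The same union bound gives (c). Q.E.D.

**The representation.** Let $Y_i^\epsilon$ be $\sqrt\epsilon$ times the number of wasted services at $i$. It increases only when $X_i^\epsilon=0$. In mode $m$, write the actual moves as the potential moves less the wasted ones. A wasted service at $i$ with mark $j$ contributes $\sqrt\epsilon(e_i-m_{ij}e_j)$, whose mean is $\sqrt\epsilon R^me_i$.

Let $[s,t]\subset[0,1]$ lie in one phase, and write $\Delta Y^\epsilon=Y^\epsilon(t)-Y^\epsilon(s)$. On $\Omega^\epsilon$, if $u=(t-s)/\sqrt\epsilon\le n$, then
$$X^\epsilon(t)=X^\epsilon(s)+(\lambda^m-R^m\mu^m)u+R^m\Delta Y^\epsilon+O_n(\delta).\tag{3.2}$$
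The scaled losses are $\lambda_iu+O_n(\delta)$ at a closed input and $p_{ij}(\mu_i^mu-\Delta Y_i^\epsilon)+O_n(\delta)$ at a closed link. In the normal mode, with no restriction on $u$, (A2.1) gives
$$X^\epsilon(t)=X^\epsilon(s)+\int_s^tb(X^\epsilon)\,dt'+\sigma[W(t)-W(s)]+R\Delta Y^\epsilon+O\big(\delta(1+|\Delta Y^\epsilon|)\big).\tag{3.3}$$

## 4. The Limit Control Problem

**Impulses.** The *fluid path* from $x$ in mode $m$ is the reflection of $x+(\lambda^m-R^m\mu^m)s$ with the matrix $R^m$. Its cumulative output is $D(s)=\mu^ms-Y(s)$. By the minimality of $Y$, we have $0\le\dot D\le\mu^m$. The losses are $\lambda_is$ at a closed input and $p_{ij}D_i(s)$ at a closed link. In the normal mode the path is constant.

An *impulse* is a finite sequence of abnormal phases, each given by a mode and a length, with consecutive modes distinct. It moves the state along the successive fluid paths. Its cost is the sum of the fixed costs, starting from the normal mode, and of the losses at the prices $q$. A plan which contains normal phases becomes an impulse, possibly empty, when they are deleted. This does not change the motion or increase the cost.

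**Lemma 4.1.** *(a) Along a fluid path, the content of a processor which is on does not increase.*

*(b) For each $A$ there is an integer $n(A)$ with two properties. A sequence of modes with fixed cost at most $A$ has at most $n(A)$ phases. An abnormal phase whose path stays in $2G$, and whose losses cost at most $A$, has length at most $n(A)$.*

*(c) Any point of $G$ can be moved to any other, within $G$, by an impulse of cost at most a constant $C_0$.*

**Proof.** (a) If $i$ is on and nonempty, its output rate is $\mu_i$. Its input rate is at most $\lambda_i+\sum_jp_{ji}\mu_j=\mu_i$.

(b) There are at most $A/k_*$ shut-offs, which bounds the number of mode changes. In one phase, let $\ell_j$ be the amount lost on its way to $j$. Then
$$\mu s-D(s)=R^{-1}[X(s)-x+\ell(s)],$$
so $\mu_is-D_i(s)\le C_A$. If processor $i$ is off, then $D_i=0$. If input $i$ is closed, then $\lambda_is\le\ell_i$. If link $i\to j$ is closed, then $p_{ij}D_i\le\ell_j$. In each case $s$ is bounded.

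(c) Close all inputs and links until the network is empty. Since $\mu=R^{-1}\lambda>0$, the processors can be numbered so that each is reached from an input through lower numbered ones. For $i=K,\dots,1$, keep processors $i,\dots,K$ off and open only one such route to $i$, until $i$ has the desired content. By (a), the lower numbered processors stay empty. Q.E.D.

**The limit system.** A *controlled process* is defined on any filtered space with a Wiener process $W$. It receives adapted impulses at stopping times $\tau_1\le\tau_2\le\cdots\to\infty$. On the *diffusion pieces* between them, it solves the reflection problem
$$dX=b(X)dt+\sigma dW+R\,dY.$$
Its *graph* consists of these pieces and of the fluid paths of the impulses. It is *admissible* if its graph lies in $G$. With $c_j$ the cost of the $j$th impulse, put
$$V_\beta(x)=\inf E\Big[\int_0^\infty e^{-\beta t}k(X)dt+\sum_je^{-\beta\tau_j}c_j\Big],$$
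the infimum being over admissible processes from $x$. Let $\bar V$ be the corresponding optimal average cost. By Lemma 4.1(c), it does not depend on $x$.

Set $\rho=\rho_\beta=\beta\inf V_\beta$ and $w=V_\beta-\rho/\beta$. Lemma 4.1(c) gives $0\le w\le C_0$. Returning to the origin whenever the upper boundary is reached shows that $0\le\rho\le C$.

**Dynamic programming.** Let $\theta$ be a bounded stopping time, which may fall between simultaneous impulses. Summing over the impulses made by then, put
$$Z(\theta)=\int_0^\theta e^{-\beta t}[k(X)-\rho]dt+\sum_je^{-\beta\tau_j}c_j+e^{-\beta\theta}w(X(\theta)).$$
The *regret* of an impulse from $x_j$ to $x_j'$ is $\xi_j=c_j+w(x_j')-w(x_j)\ge0$. If $N(\theta)$ is the sum of the increments of $Z$ over the diffusion pieces, then
$$Z(\theta)-w(x)=N(\theta)+\sum_je^{-\beta\tau_j}\xi_j.$$

Identify the processes with their laws on a Polish path space. Admissibility and cost are Borel, and the admissible laws are stable under conditioning and concatenation. Hence $V_\beta$ is universally measurable, and $\eta$-optimal laws can be selected universally measurably in $x$ [20, Propositions 7.47 and 7.50]. The dynamic programming principle then holds (see [21]): $Z$ is a submartingale whose mean is at most the total cost less $\rho/\beta$. In particular,
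$$EN(\theta)\ge0\quad\text{if $X$ is admissible up to $\theta$, with finite mean cost,}\tag{4.1}$$
$$EZ(\theta)\le w(x)+\eta\quad\text{if $X$ is $\eta$-optimal.}\tag{4.2}$$

**Scaling.** For $\alpha\in[1/2,2]$, the map $X\mapsto\alpha X(\cdot/\alpha^2)$ turns our problem into the *$\alpha$-problem*. This has box $\alpha G$, drift $b_\alpha(x)=b(x/\alpha)/\alpha$, holding cost $k(x/\alpha)/\alpha^2$, discount rate $\beta/\alpha^2$ and prices $q/\alpha$. The matrix $\sigma$ and the fixed costs are unchanged. Its value is $V_\beta(x/\alpha)$, and its data differ from the original ones by $O(|\alpha-1|)$. We write $w_\alpha(x)=w(x/\alpha)$, $Z_\alpha$ and $N_\alpha$ for it. The results of this section hold for the $\alpha$-problems, uniformly in $\alpha$.

**Transferring an impulse.** An impulse which is admissible from $x$ can cause an overflow when applied at a nearby point. The remedy is to let the second network lag behind the first.

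We use a maximum principle of a kind familiar for reflection maps:

**(MP)** *Let $f$ be continuous, with $f(0)\le0$. If each $f_i$ is nonincreasing on every interval where $f_i>\sum_jp_{ji}f_j^+$, then $f\le0$.*

Indeed, on a compact interval the vector $\bar f_i=\sup f_i^+$ satisfies $\bar f\le P'\bar f$, and so it vanishes.

**Lemma 4.2.** *Let an impulse from $x$ have path $X$ and end point $x'$. Let $y=x+Rl_0-z\ge0$, with $l_0,z\ge0$, and let $\bar l\ge l_0$ satisfy $R\bar l\ge z$. There is a plan from $y$ with the same losses and no greater fixed cost, whose path $\tilde X$ has a continuous lag $l$, $l(0)=l_0$, such that:*

*(a) $0\le l\le\bar l$, and the end point is $x'+Rl-z$, with $l$ the final lag;*

*(b) $\tilde X_i\le X_i$ when $l_i=0$;*

*(c) $l_i$ does not increase while $\tilde X_i>0$, and $\tilde X_i$ does not increase while $l_i>0$.*

*In particular, if the impulse stays in $G$, then from any $y\in G$ there is an impulse which stays in $G$, costs no more, and ends within $C|y-x|$ of $x'$.*

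**Proof.** Let $T$ be the total length of the impulse, and continue $X$ in the normal mode after $T$. Let $I_{ij}$ be the union of the intervals $[D_i(s_1),D_i(s_2))$, over the periods $[s_1,s_2)$ in which link $i\to j$ is closed. With $\tilde D$ the output of the new plan, put $g=\tilde D-l_0$ and $l=D-g$. The plan has three rules.

- The inputs are switched at the original times.
- Link $i\to j$ is closed when $g_i\in I_{ij}$.
- In each original off period of processor $i$, it is switched off at the first time that $l_i\le0$, and stays off to the end of that period.

No switch is shut off more often than before, so these rules define the path in finitely many steps.

For real $u$, let $F_{ij}(u)=p_{ij}\int_0^u1_{\{v\notin I_{ij}\}}dv$, with $I_{ij}$ empty if there is no switch. The cumulative flows from $i$ to $j$ in the two plans are $F_{ij}(D_i)$ and $F_{ij}(g_i)+p_{ij}l_{0,i}$. Therefore
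$$\tilde X_j-X_j=l_j-z_j-\sum_i[F_{ij}(D_i)-F_{ij}(g_i)]=l_j-z_j-\sum_i\vartheta_{ij}p_{ij}l_i,\tag{4.3}$$
for some $\vartheta_{ij}\in[0,1]$. The new plan has processor $i$ off only if the old one does and $l_i\le0$. With Lemma 4.1(a), this gives (c).

Suppose that $-l_j>\sum_ip_{ij}l_i^-$. Then (4.3) gives $X_j>0$. So either the old processor works at full rate or both are off, and $l_j$ does not decrease. By (MP), $l\ge0$. Now (4.3) gives (b).

Next let $f=l-\bar l$, and suppose that $f_j>\sum_ip_{ij}f_i^+$. Then $l_j>z_j+\sum_ip_{ij}l_i$, so $\tilde X_j>0$ and $l_j$ does not increase. By (MP), $l\le\bar l$.

Stop at time $T+\max_i\bar l_i/\mu_i$. By then $g\ge D(T)$. So the losses of the two plans agree, and (4.3) holds with all $\vartheta_{ij}=1$. This proves (a).

If $l_i(s)>0$, then by (c) the lag $l_i$ has been positive, and $\tilde X_i$ has not increased, since the last zero of $\tilde X_i$ or since time 0. Together with (b), this gives $\tilde X_i\le\max(y_i,X_i)$. For the last assertion, take $l_0=R^{-1}(y-x)^+$, $z=(y-x)^-$ and $\bar l=l_0+R^{-1}z$. Q.E.D.

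**Merging two processes.** Let $b_1,b_2$ be any two of the drifts $b_\alpha$. A *gain* is a progressive process $\gamma\ge0$ with $\Gamma(t)=\int_0^t\gamma\,ds\le1$.

**Lemma 4.3.** *Let $X$ be a controlled process with drift $b_1$, run up to a stopping time bounded by 1, whose impulses have at most $n$ phases in all. Let $y\ge0$, and suppose that*
$$|y-X(0)|+\sup|b_1-b_2|\le\eta\le1,\qquad \int\gamma^2dt\le\eta^{-2}.$$
*There is a process $\tilde X$ from $y$, using the same impulses, with the following properties.*

*(a) At time $t$, corresponding points of the graphs differ by at most $L_n(1-\Gamma(t))|y-X(0)|$, for a constant $L_n$. The losses differ by at most $C_n\eta$.*

*(b) Under a measure $\tilde{\mathbb P}$, it is a controlled process with drift $b_2$ and Wiener process $\tilde W=W+\int u\,dt$, where $|u|\le C_n\eta(1+\gamma)$.*

*(c) $\|\tilde{\mathbb P}-\mathbb P\|_{TV}\le C_n\eta\,(1+E\int\gamma^2dt)^{1/2}$.*

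**Proof.** Put $d\psi=b_1(X)dt+\sigma dW$ and $f=1/(1-\Gamma)$. On a diffusion piece, while $\Gamma<1$, the process $fX$ solves the reflection problem with input increments $f\,d\psi+X\,df$. Define $f\tilde X$ as the solution with the same increments and its own starting point. Then
$$d\tilde X=d\psi-\gamma f(\tilde X-X)dt+R\,d\tilde Y.\tag{4.4}$$
By the Lipschitz property, $f|\tilde X-X|$ grows by at most a constant factor on each diffusion piece and on each phase, and the regulators obey a like bound. In particular, $\tilde X-X\to0$ if $\Gamma\to1$. From then on, take $\tilde X=X$. This gives (a).

Define $u$ by $\sigma u=b_1(X)-b_2(\tilde X)-\gamma f(\tilde X-X)$, the last term being zero once $\Gamma=1$. Then $\int|u|^2dt$ is bounded, and Girsanov's theorem gives (b). The entropy of $\mathbb P$ relative to $\tilde{\mathbb P}$ is $\frac12E\int|u|^2dt$, so Pinsker's inequality gives (c). Q.E.D.

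The merging must be completed before the noise has moved far.

**Lemma 4.4.** *Let $r,\eta\in(0,1]$. There are a stopping time $\theta\le r$ and a gain vanishing after $\theta$, both functionals of $W$, such that $|W|\le r$ on $[0,\theta]$ and*
$$\int\gamma^2dt\le\eta^{-2},\qquad E\int\gamma^2dt\le C_r,\qquad \mathbb P\{\Gamma(\theta)<1\}\le C_r\eta^2.$$
*If $\eta$ is small, depending on $r$, then $\mathbb P\{\theta\ge c_r\}\ge7/8$.*

**Proof.** Choose $t_0\le1/2$ with $\mathbb P\{\sup_{t\le t_0}|W|\ge1/2\}\le1/8$, and put $s_j=t_0r^24^{-j}$. In stage $j=0,1,\dots$, use $\gamma=1/s_j$. Stop when $\Gamma=1$, but pass to the next stage if $W$ first moves by $r2^{-j-1}$ in this one.

Stage $j$ lasts at most $s_j$, is reached with probability at most $8^{-j}$, and contributes at most $1/s_j$ to $\int\gamma^2dt$. So $E\int\gamma^2dt\le2/s_0$, and $\theta=s_0$ with probability at least $7/8$. Finally, stop earlier if $\int\gamma^2dt$ reaches $\eta^{-2}$, and use Markov's inequality. Q.E.D.

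**Regularity of the value.** The next theorem takes the place of (A5.2) of [1].

**Theorem 4.5.** *Assume (A2.1) to (A2.4).*

*(a) The functions $w$, for $0<\beta\le\beta_0$, are equicontinuous on $G$.*

*(b) There is $r_0>0$ with the following property. Let $\theta\le r_0$ be a stopping time of $W$ with $|W|\le r_0$ on $[0,\theta]$. For each $x\in G$ and $\eta>0$, there is a process from $x$, admissible up to $\theta$, whose impulses cost at most $3C_0$ in all, and for which $EZ(\theta)\le w(x)+\eta$.*

*(c) If $h>0$, $0\le x\le y$, and $y_i\le B_i-h$ for all $i$, then $w(y)\le w(x)+C_h|y-x|$.*

**Proof.** (a) We use the multiplier device known from comparison theorems for impulse control [22]. Fix $\kappa>0$, and put
$$\omega(\eta)=\sup\{w(y)-(1+\kappa)w(x):\ x,y\in G,\ |x-y|\le\eta,\ \beta\le\beta_0\}.$$
Since $w(y)-w(x)\le\kappa C_0+\omega(|x-y|)$, it suffices to show that $\omega_0=\omega(0+)\le0$. Suppose that $\omega_0>0$. Take a sequence of $(x,y,\beta)$ which attains $\omega_0$ in the limit, with $\eta=|x-y|\to0$ and $x$ convergent.

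Take an $\eta$-optimal process from $x$, with first impulse time $\tau$, and times $s\to0$ to be chosen. Let $\zeta=\min\{c_1+w(x_1'),\,C_0+k_*\}$ if $\tau\le s$, and $\zeta=w(X(s))$ otherwise. By (4.2), $E\zeta\le w(x)+o(1)$. On $\{\tau\le s\}$, for every $y'\in G$,
$$w(y')\le(1+\kappa)\zeta-\kappa k_*+\omega(C|y'-X(\tau-)|).\tag{4.5}$$
This is trivial if $\zeta=C_0+k_*$. Otherwise it follows from Lemma 4.2 and $c_1\ge k_*$.

Suppose first that $x_i\to B_i$ for some $i$. The events
$$\Big\{\sup_{t\le u}\big|\sigma W(t)-te_i/\sqrt u\big|\le c\sqrt u\Big\},\qquad u=2^{-j},$$
have the same positive probability. By Blumenthal's law, infinitely many occur almost surely. If $c$ and $u$ are small, the Lipschitz property shows that on such an event the uncontrolled process has $X_i(u)\ge x_i+\sqrt u/2$. So we can let $s\to0$ slowly enough that $\mathbb P\{\tau\le s\}\to1$. Taking expectations in (4.5) with $y'=y$ gives $\omega_0\le\omega_0-\kappa k_*$, which is impossible.

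Otherwise $x$ stays away from the upper boundary. Take $s=\eta$ and $\gamma=1/\eta$, and apply Lemma 4.3 with $n=0$ up to $\tau\wedge s$. The two measures differ by $o(1)$, and $\tilde X$ avoids the upper boundary with probability tending to one. So (4.1) gives $w(y)\le Ew(\tilde X(\tau\wedge s))+o(1)$. If $\tau>s$, then $\tilde X(s)=X(s)$. If $\tau\le s$, use (4.5) with $y'=\tilde X(\tau)$. We obtain $\omega_0\le\max(0,\omega_0-\kappa k_*)$, again a contradiction.

(b) By (a), we can fix $r_0\le1/4$, with $e^{-2\beta_0r_0}\ge1/2$, so that the following holds for all $\alpha\in[1/2,2]$:

**(4.6)** *While $t\le2r_0$ and $|W|\le2r_0$, a diffusion piece moves by less than $\min_iB_i/2$. If it stays in $\alpha G$, it changes $w_\alpha$ by at most $k_*/4$.*

Take an $\eta'$-optimal process. By (4.1) and (4.2), the probability that some impulse up to $\theta$ has regret above $k_*/4$ is at most $C\eta'$. Replace the first such impulse by a move to the origin, and make no more impulses up to $\theta$. By (4.6) the result is admissible, and $EZ(\theta)$ grows by at most $C\eta'$.

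If $J$ impulses are retained, then by telescoping,
$$\sum_jc_j=\sum_j\xi_j+\sum_j[w(x_j)-w(x_j')]\le\frac{Jk_*}4+C_0+\frac{Jk_*}4\le C_0+\frac12\sum_jc_j.$$
So they cost at most $2C_0$, and the move to the origin adds at most $C_0$. Choose $\eta'$ small.

(c) Since $w$ is bounded, we may suppose that $\eta=|y-x|$ is small. Take $(\gamma,\theta)$ from Lemma 4.4, with $r\le r_0$ to be chosen, and take $X$ from (b). Construct $\tilde X$ from $y$ by (4.4), with $b_1=b_2=b$, but transfer each impulse by Lemma 4.2 with $z=0$.

Put $\bar l=R^{-1}(y-x)$, and put $l=R^{-1}(\tilde X-X)$ on the diffusion pieces. We claim that $0\le l\le(1-\Gamma)\bar l$. Lemma 4.2(a) preserves this at the impulses. On a diffusion piece, $\hat l=l/(1-\Gamma)$ satisfies $d\hat l=(d\tilde Y-dY)/(1-\Gamma)$. So $\hat l_i$ can decrease only if $(R\hat l)_i\ge0$, and can increase only if $(R\hat l)_i\le0$. Since $R\bar l\ge0$, (MP) applies to $-\hat l$ and to $\hat l-\bar l$. This proves the claim, and with it parts (b) and (c) of Lemma 4.3 for the present $\tilde X$.

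Next we check admissibility. If $l_i=0$, then $\tilde X_i\le X_i\le B_i$. Suppose that $l_i>0$, and go back to the last zero of $\tilde X_i$, or to the start. Since then $l_i$ has not increased, so it has been positive, and no impulse has raised $\tilde X_i$. On the diffusion pieces, the reflection terms have not raised it either. So (4.4) gives $\tilde X_i\le y_i+C(r+\eta)$. This is below $B_i$ if $r$ and $\eta$ are small compared with $h$.

The impulses of $\tilde X$ cost no more than those of $X$, and the holding costs differ by at most $C\eta$. Also $\tilde X(\theta)=X(\theta)$, except with probability $C_r\eta^2$. As $Z(\theta)$ is bounded, (4.1) for $\tilde X$ gives
$$w(y)\le\tilde EZ(\theta)+C_h\eta\le EZ(\theta)+C_h\eta\le w(x)+C_h\eta.$$
Q.E.D.

## 5. The Rate of Convergence

The network *executes* an impulse by running through its modes, each for $\sqrt\epsilon$ times its length. Conversely, each maximal period of abnormal operation, which we call an *excursion*, is the execution of an impulse.

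**Theorem 5.1.** *Assume (A2.1) to (A2.4). Fix $n$, and put $n_1=(n+2)^2$. There is $K_1=K_1(n)$ such that the following holds on $\Omega^\epsilon$, for small $\epsilon$.*

*Suppose that on $[0,T]$ the network executes some impulses, starting at times $s_j$, and is otherwise in the normal mode. Suppose that they have at most $n$ phases in all, each of length at most $n$. Let $X$ be the controlled process from $X^\epsilon(0)$, with drift $b$ and the $W$ of Lemma 3.1, which applies them in the same order at times $\tau_j$ and runs until $T'$. Let $T,T'\le1$, let $|W|\le1$ on $[0,T']$, and let $|T-T'|$ and all $|\tau_j-s_j|$ be at most $n_1\sqrt\epsilon$.*

*Then each graph is within $K_1\delta$ of the other, and $|X^\epsilon(T)-X(T')|\le K_1\delta$. The holding and loss costs, discounted or not, differ by at most $K_1\delta$. If the execution is interrupted, the estimates hold for the part completed.*

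**Proof.** Compare the pieces in order, and let $e$ be the discrepancy at the start of a piece. For an abnormal phase, (3.2) and the Lipschitz property bound the differences of the paths and of the losses by $C(e+\delta)$.

For a normal piece, (3.3) and the Lipschitz property give $|\Delta Y^\epsilon|\le C+C\delta(1+|\Delta Y^\epsilon|)$. So the error in (3.3) is $O(\delta)$. This piece and the corresponding piece of $X$ occupy intervals whose end points differ by $O(\sqrt\epsilon)$. Outside their overlap each path moves by $O(\delta)$, by Lemma 3.1(b). On the overlap, the Lipschitz property and Gronwall's inequality bound the difference by $C(e+\delta)$.

There are at most $2n+1$ pieces, and the times outside the overlaps have total length $O(\sqrt\epsilon)$. The assertions follow. Q.E.D.

**Cycles.** In the next two proofs, time is divided into cycles $[t_j,t_{j+1})$, with $t_j\to\infty$. The construction of Lemma 3.1 is restarted in each. A bounded number $\Psi_j$ is assigned to each cycle at its start. For a cycle of length $\Delta$, with the time origin moved to its start, put
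$$\Xi=\int_{[0,\Delta)}e^{-\beta t}(dC^\epsilon-\rho\,dt)+e^{-\beta\Delta}\Psi_{\rm next}-\Psi.$$
The sum $\sum_je^{-\beta t_j}\Xi_j$ telescopes, and $\sum_je^{-\beta t_j}(\Delta_j\wedge1)\le e^{\beta_0}/\beta$. Consequently, if in every cycle, given its past,
$$E\,\Xi\le C\delta\,E(\Delta\wedge1),\tag{5.1}$$
then $V_\beta^\epsilon(\pi,x)\le\rho/\beta+\Psi_0+C\delta/\beta$. In the same way,
$$E\,\Xi\ge-C\delta\,E(\Delta\wedge1)\tag{5.2}$$
gives $V_\beta^\epsilon(\pi,x)\ge\rho/\beta+\Psi_0-C\delta/\beta$.

Given $n$, we take $K_1$ from Theorem 5.1 and put
$$K_2=\frac{(L_n+1)K_1+1}{\min_iB_i}.$$
We use $\alpha=1\pm K_2\delta$, and the pair $(\gamma,\theta)$ of Lemma 4.4 with $r=r_0$ and $\eta=K_1\delta+\sup|b-b_\alpha|=O(\delta)$. Neither $K_1$ nor $L_n$ depends on $K_2$.

**Theorem 5.2.** *Assume (A2.1) to (A2.4). There are constants $K_2,C$ such that, for small $\epsilon$, $\alpha=1-K_2\delta$ and each initial state $x\in\alpha G$, some admissible policy $\pi^\epsilon$ satisfies*
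$$V_\beta^\epsilon(\pi^\epsilon,x)\le V_\beta(x/\alpha)+C\delta/\beta.$$
*If $\beta\le\delta$, it also satisfies $\bar V^\epsilon(\pi^\epsilon,x)\le\rho_\beta+C\delta$.*

**Proof.** (a) *The policy.* Take $n=n(3C_0)$. A cycle starts in the normal mode at a state $y$, with a reference point $z\in\alpha G$ such that $|y-z|\le K_1\delta$. Put $\Psi=w_\alpha(z)$. Initially $z=y=x$.

Let $X$ be the process of Theorem 4.5(b) for the $\alpha$-problem, starting at $z$, with $EZ_\alpha(\theta)\le w_\alpha(z)+\delta$. Apply Lemma 4.3 with $b_1=b_\alpha$ and $b_2=b$. This gives $\tilde X$ from $y$, together with $\tilde W$ and $\tilde{\mathbb P}$.

The controller simulates these objects under $\tilde{\mathbb P}$, using the Wiener process of Lemma 3.1 as $\tilde W$. At the end of each block, it draws the other components on that block from their conditional law, given their past and $\tilde W$ up to that time. This produces the correct joint law, because the increments of $\tilde W$ in a block are independent of the joint past.

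Each impulse is executed at the end of the block in which it occurs, or when the preceding execution ends, if that is later. The cycle ends $n^2+1$ blocks after the block containing $\theta$. The next reference point is $X(\theta)$.

The cycle is *aborted* in any of three events:

- a buffer becomes full;
- its fixed and loss costs exceed $3C_0+1$;
- at its end, $X^\epsilon$ is farther than $K_1\delta$ from $X(\theta)$.

Then all inputs and links are closed, and all processors are kept on, until the network is empty. The next cycle starts with $z=y=0$. This makes the policy admissible. By (A2.2), the emptying has bounded conditional mean cost and duration.

(b) *The estimate.* Consider the event that $\Omega^\epsilon$ occurs and $\Gamma(\theta)=1$. By Lemmas 3.1, 4.3 and 4.4, its probability is at least $1-C\delta$. On it, $|\tilde W|\le r_0+C\delta$ up to $\theta$. By Lemma 4.1(b), Theorem 5.1 applies to $X^\epsilon$ and $\tilde X$. So the network stays within $(L_n+1)K_1\delta$ of $\alpha G$, and hence at least $\delta$ below the upper boundary. Also $\tilde X(\theta)=X(\theta)$. There is therefore no abort, and
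$$\Xi\le Z_\alpha(\theta)-w_\alpha(z)+C\delta.$$

Off this event, the cost before any abort is bounded, and an abort has probability at most $C\delta$. Since $Z_\alpha(\theta)$ is bounded, Lemma 4.3(c) gives $\tilde EZ_\alpha(\theta)\le w_\alpha(z)+C\delta$. Thus $E\,\Xi\le C\delta$. By Lemma 4.4, $\Delta\ge c$ with conditional probability at least $1/2$. So $t_j\to\infty$ and (5.1) holds. Finally, $\rho/\beta+\Psi_0=V_\beta(x/\alpha)$.

(c) *The average cost.* Cycles without an abort have bounded cost and length. So if $\beta\le\delta$, (5.1) remains true when the discount factors are deleted from $\Xi$. Sum over the cycles which start before $T$. The last one overshoots $T$ by a time of bounded mean. Hence $EC^\epsilon(T)\le(\rho+C\delta)T+C$. Q.E.D.

**Theorem 5.3.** *Assume (A2.1) to (A2.4). There are constants $K_2,C$ such that, for small $\epsilon$, $\alpha=1+K_2\delta$, each initial state $x\in G$ and each admissible $\pi$,*
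$$V_\beta^\epsilon(\pi,x)\ge V_\beta(x/\alpha)-C\delta/\beta.$$

**Proof.** Let $A\ge2$ be a constant, to be fixed in (d), and take $n=n(A+1)$. Call a cycle *expensive* once its fixed and loss costs exceed $A$.

(a) On $\Omega^\epsilon$, a cycle which is not yet expensive has had at most $n$ abnormal phases, each lasting at most $n\sqrt\epsilon$. Indeed, apply (3.2) to an initial part of a longer phase. This would give a fluid path in $2G$, of length between $n$ and $n+1$, whose losses cost at most $A+1$, contrary to Lemma 4.1(b). So among any $n_1$ consecutive block ends, there is one at which the mode is normal or the cycle is expensive.

(b) If a cycle starts in an abnormal mode, put $\Psi=-1$. End it at the first block end at which the mode is normal or the cycle is expensive, and after $n_1$ blocks at the latest. Cycles which start in the normal mode will have $\Psi\ge0$. So (a) gives $\Xi\ge1/2$ on $\Omega^\epsilon$. Since $\Xi\ge-C$ always, (5.2) holds.

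(c) A cycle which starts in the normal mode at $y$ has a reference point $z$ with $|z-y|\le K_1\delta$, and $\Psi=w_\alpha(z)$. Initially $z=y=x$. End the cycle at the first block end at which one of the following holds, taken in this order:

(i) the cycle is expensive;

(ii) $\theta$ has passed and the mode is normal;

(iii) $n_1$ block ends have occurred since $\theta$.

Then $\Delta\le2r_0$. By (a), case (iii) does not arise on $\Omega^\epsilon$.

Let $X$ be the controlled process from $y$ with drift $b$, driven by $W$. At each block end, unless the cycle is expensive, it applies the impulses of the excursions completed in that block. Use the filtration generated by $W$ and by the whole history up to the latest block end. For this filtration $W$ is a Wiener process, and the impulses and $\Delta$ are nonanticipative.

Lemma 4.3, with $b_1=b$ and $b_2=b_\alpha$, gives a process $\tilde X$ from $z$. Stop it at $\Delta$, or on reaching the upper boundary of $\alpha G$, or just before an impulse whose path would leave $\alpha G$. Let $N$ be the value of $N_\alpha$ for the stopped process. It is bounded, and $\tilde EN\ge0$ by (4.1). Hence
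$$EN\ge-C\delta.\tag{5.3}$$
If the next cycle starts in the normal mode, its reference point is $\tilde X(\Delta)$ when this is within $K_1\delta$ of $X^\epsilon(\Delta)$, and is $X^\epsilon(\Delta)$ otherwise.

(d) Suppose that (i) and $\Omega^\epsilon$ occur. Then $|\tilde W|\le2r_0$ up to $\Delta$, and $\tilde X$ has at most $A/k_*+1$ diffusion pieces. By (4.6) and the choice of $r_0$,
$$N\le C_1+(A+k_*)/4,\qquad \Xi\ge A/2-C_1,$$
where $C_1$ does not depend on $A$. Fix $A$ so large that these imply $\Xi\ge N+1$.

Suppose next that (ii) and $\Omega^\epsilon$ occur, and that $\Gamma(\theta)=1$. Then Theorem 5.1 applies to $X^\epsilon$ and $X$. The graph of $\tilde X$ is within $(L_n+1)K_1\delta$ of $G$, so $\tilde X$ is not stopped early. Also $\tilde X(\Delta)=X(\Delta)$, and $\tilde X$ pays the same fixed costs as the network. Therefore
$$\Xi\ge Z_\alpha(\Delta)-w_\alpha(z)-C\delta\ge N-C\delta.$$

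The remaining event has probability at most $C\delta$, and on it $\Xi-N\ge-C$. With (5.3), we obtain
$$E\,\Xi\ge\mathbb P\{\text{(i)}\}-C\delta.$$
If (i) has probability at least $1/4$, the right side is nonnegative. Otherwise $\Delta\ge\theta\ge c$ with probability at least $1/2$. In both cases (5.2) holds. Q.E.D.

**The main theorem.**

**Theorem 5.4.** *Assume (A2.1) to (A2.4), and let the network start in the normal mode.*

*(a) Fix $h>0$. For small $\epsilon$, each $\beta\in(0,\beta_0]$ and each initial state $x$ with $x_i\le B_i-h$ for all $i$, the policy of Theorem 5.2 satisfies*
$$V_\beta(x)-\frac{C_h\delta_\epsilon}{\beta}\le V_\beta^\epsilon(x)\le V_\beta^\epsilon(\pi^\epsilon,x)\le V_\beta(x)+\frac{C_h\delta_\epsilon}{\beta}.$$

*(b) For small $\epsilon$ and each initial state $x\in G$, there is a policy $\bar\pi^\epsilon$ of the same kind such that*
$$\bar V-C\delta_\epsilon\le\bar V^\epsilon(x)\le\bar V^\epsilon(\bar\pi^\epsilon,x)\le\bar V+C\delta_\epsilon.$$

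**Proof.** (a) Apply Theorem 4.5(c), with $h/2$. For the $\alpha<1$ of Theorem 5.2, it gives $V_\beta(x/\alpha)\le V_\beta(x)+C_h\delta$. For the $\alpha>1$ of Theorem 5.3, it gives $V_\beta(x)\le V_\beta(x/\alpha)+C_h\delta$. Combine these with the two theorems.

(b) For nonnegative costs, the upper limit as $\beta\to0$ of $\beta$ times the discounted cost is at most the average cost. This gives $\bar V\ge\limsup\rho_\beta$ and, by Theorem 5.3, $\bar V^\epsilon(x)\ge\limsup\rho_\beta-C\delta$.

Now concatenate the processes of Theorem 4.5(b), with $\eta=\beta$ and $\theta=r_0\wedge\inf\{t:|W|=r_0\}$. Their costs and lengths are bounded, so deleting the discount factors changes $Z(\theta)$ by $O(\beta)$. Summing as in part (c) of the proof of Theorem 5.2 gives $\bar V\le\rho_\beta+C\beta$. Thus $\rho_\beta\to\bar V$.

Choose $\beta\le\delta$ with $\rho_\beta\le\bar V+\delta$. Let $\bar\pi^\epsilon$ empty the network and then follow the policy of Theorem 5.2. Q.E.D.

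## 6. An Example Where the Rate Is Attained

Take two exponential processors in tandem, with Poisson input and
$$\lambda=(1,0),\quad \mu=(1,1),\quad p_{12}=p_{20}=1,\quad a=d=0,\quad G=[0,1]^2.$$
The generator of the limit is $\mathcal L=\partial_1^2-\partial_1\partial_2+\partial_2^2$. Closing the input will be cheap and all other shut-offs costly. With the input closed, the second buffer does not begin to drain until the first is empty. Meanwhile it is constant in the limit, but it fluctuates in the network, which must therefore act earlier.

Choose smooth functions of one variable as follows.

- $\varphi$ is nondecreasing, with $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi\le1/8$. It is constant on $[1/4,1]$.
- $g$ is nonincreasing, with $g'=-1$ on $[0,1/8]$ and $g=0$ on $[1/4,\infty)$.
- $\chi_0,\chi_1,f_1,f_2$ are nonincreasing, with values in $[0,1]$.
- $\chi_0=1$ near 0 and $\chi_0=0$ on $[1/8,1]$. Also $\chi_1=1$ on $[0,1/2]$ and $\chi_1(1)=0$.
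- $f_1=f_2=1$ on $[0,5/8]$, and $f_1=0$ on $[1,2]$. Also $f_2(1)=0$, and $f_2(u)\ge1-u$ on its domain $[0,1]$.

Put
$$H=g(x_2+\varphi(x_1)),\qquad F=1-\chi_1(x_1)\big[\chi_0(x_1)f_1(x_1+x_2)+(1-\chi_0(x_1))f_2(x_2)\big],$$
and $v=x_1+x_2+H+F$. Then $0\le F\le1$, with $F=0$ on $[0,1/2]^2$ and $F=1$ on the upper boundary. Moreover,
$$\partial_2v=0\ \text{ on }\{x_2=0\},\qquad \partial_1v=\partial_2v\ \text{ on }\{x_1=0\}.\tag{6.1}$$
Let $k_{01}=q_{01}=q_{12}=1$, and let the other fixed costs equal $2+\max v$. For a given $\beta\ge0$, take $k=\bar k+\beta v-\mathcal Lv$, with a constant $\bar k$ so large that $k\ge0$.

**Theorem 6.1.** *This network satisfies (A2.1) to (A2.4). There is $c>0$, depending on $\beta$, such that for small $\epsilon$ and every initial state $x$,*
$$V_\beta^\epsilon(x)\ge V_\beta(x)+c\delta_\epsilon\quad\text{if }\beta>0,\qquad\bar V^\epsilon(x)\ge\bar V+c\delta_\epsilon\quad\text{if }\beta=0.$$

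**Proof.** The assumptions are immediate. We treat $\beta>0$. For $\beta=0$, replace discounted integrals by time averages throughout, and $v(x)+\bar k/\beta$ by $\bar k$.

(a) *The limit.* On reaching the upper boundary at $y$, close the input until the path enters $[0,1/2]^2$, at $z$ say. Then $z=(1/2,y_2)$ or $z=(0,1/2)$, and $H(z)=H(y)$ in both cases. The cost is
$$1+(y_1+y_2)-(z_1+z_2)=v(y)-v(z).$$
By (6.1) and Itô's formula, this policy costs $v(x)+\bar k/\beta$. So $V_\beta(x)\le v(x)+\bar k/\beta$.

(b) *Irregular times.* We need only consider network policies of cost at most $V_\beta(x)+1$. Call a time *irregular* if the mode is abnormal or a buffer is empty. The loss costs show that the expected discounted time is $O(\sqrt\epsilon)$ on each of the sets where $m_{01}=0$, or where $m_1(1-m_{12})1_{\{X_1^\epsilon>0\}}=1$. The drifts of the bounded processes $X_1^\epsilon$ and $X_2^\epsilon$ are
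$$\frac{m_{01}-m_11_{\{X_1^\epsilon>0\}}}{\sqrt\epsilon},\qquad \frac{m_1m_{12}1_{\{X_1^\epsilon>0\}}-m_21_{\{X_2^\epsilon>0\}}}{\sqrt\epsilon}.$$
Dynkin's formula, applied to each in turn, shows that the expected discounted irregular time is $O(\sqrt\epsilon)$.

(c) *Reduction to regrets.* Define $U(x,m)$ to be $v$ in the normal mode, $v-F$ if only the input is closed, and $-1$ in the other modes, which we call *costly*. The regret of a mode change is its fixed cost plus the change in $U$. Closing only the input from the normal mode has regret $1-F$, and the reverse change has regret $F$. Entering or leaving the costly modes has regret at least 1. All regrets are nonnegative.

Consider the generator of the network applied to $U$, plus the holding and loss cost rates, minus $\beta U+\bar k$. At regular times it is $O(\sqrt\epsilon)$, by Taylor's formula. At irregular times it is at least $-C$. In the normal mode this follows from (6.1), and in the costly modes $U$ is constant. If only the input is closed, the coefficient of $\epsilon^{-1/2}$ is
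$$-\partial_1H\ \text{ if }x_1>0,\qquad-\partial_2H\ \text{ if }x_1=0<x_2,\qquad1\ \text{ at the origin},$$
and these are nonnegative. So Dynkin's formula and (b) give
$$V_\beta^\epsilon(\pi,x)\ge v(x)+\bar k/\beta+E\int e^{-\beta t}dQ(t)-C\sqrt\epsilon,\tag{6.2}$$
where $Q$ is the cumulative regret plus the time spent in abnormal modes. It suffices to show that, given any past, $Q$ increases in mean by at least $c\delta$ in the next four units of time.

(d) *The main case.* Start in the normal mode at a point where $F\le1/2$. Consider the broken line which descends to height $x_2\wedge\frac12$, runs horizontally to $x_1=1/3$, and then rises through the top of $G$. On its first two legs, $F\le1/2$. So in a tube of small fixed width around it, each point of $G$ satisfies either $1-F\ge1/4$, or both $x_1\ge1/4$ and $1-F\ge1-x_2$.

By Donsker's theorem and the Lipschitz property, the uncontrolled network follows the tube and overflows within unit time with probability at least $c$. This is uniform in the starting point, since these lines form a compact family. Hence, with probability at least $c$, the first shut-off occurs in the tube within unit time.

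Its regret is at least $\delta/4$, unless only the input is closed, at a point with $x_1\ge1/4$ and $1-x_2<\delta/4$. In that case, let $S_1,S_2$ count the potential services in the next $\sqrt\epsilon/8$ units of time. They are independent Poisson variables with mean $\epsilon^{-1/2}/8$. Except with exponentially small probability, the first buffer stays nonempty. Then, unless a costly mode is entered, $X_2^\epsilon$ rises by at least $\sqrt\epsilon(S_1-S_2)$.

The level $\delta/4$ is $\frac12\sqrt{\log(1/\epsilon)}$ standard deviations of this quantity. By Cramér's moderate deviation theorem, it is exceeded with probability $\epsilon^{1/8+o(1)}$. So a costly mode must be entered with conditional probability at least $\delta$. In all cases, the mean regret in two units of time is at least $c\delta$.

(e) *An arbitrary start.* From any state, the uncontrolled network overflows within unit time with probability at least $c$. So with that probability the mode is abnormal at some time in the first unit. It then either stays abnormal for a unit of time, or returns to normal with regret at least $1/2$, or returns to normal at a point where $F\le1/2$. In the last case, (d) applies. This proves the claim about $Q$. The theorem follows from (6.2) and (a), since $\sqrt\epsilon=o(\delta)$. Q.E.D.

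**Remark.** Theorem 6.1 concerns the distance between the two optimal costs. It leaves open whether some other use of the limit problem gives a policy which is within $o(\delta_\epsilon)$ of the optimum for the network.

## References

[1] H.J. Kushner and K.M. Ramachandran, "Optimal and approximately optimal control policies for queues in heavy traffic", Report LCDS/CCS 87-24, Brown Univ., 1987; SIAM J. Control Optim., **27**, 1989. Numbering refers to the report.

[2] M.I. Reiman, "Open queueing networks in heavy traffic", Math. Oper. Res., **9**, 1984.

[3] L.F. Martins and H.J. Kushner, "Routing and singular control for queueing networks in heavy traffic", SIAM J. Control Optim., **28**, 1990.

[4] H.J. Kushner, *Heavy Traffic Analysis of Controlled Queueing and Communication Networks*, Springer, 2001.

[5] A. Budhiraja and A.P. Ghosh, "Controlled stochastic networks in heavy traffic: convergence of value functions", Ann. Appl. Probab., **22**, 2012.

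[6] A. Budhiraja, A.P. Ghosh and C. Lee, "Ergodic rate control problem for single class queueing networks", SIAM J. Control Optim., **49**, 2011.

[7] R. Atar and M. Shifrin, "An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic", Stochastic Systems, **4**, 2014.

[8] B. Ata, J. Guang, J.M. Harrison and N. Si, "Diffusion-based policies for dynamic control of stochastic processing networks", arXiv:2608.14289, 2026.

[9] B. Ata and I. Gurvich, "On optimality gaps in the Halfin–Whitt regime", Ann. Appl. Probab., **22**, 2012.

[10] J. Huang and I. Gurvich, "Beyond heavy-traffic regimes: universal bounds and controls for the single-server queue", Oper. Res., **66**, 2018.

[11] Y. Kifer, "Error estimates for binomial approximations of game options", Ann. Appl. Probab., **16**, 2006.

[12] Y. Kifer, "Error estimates for discrete approximations of game options with multivariate diffusion asset prices", arXiv:2012.01257, 2020.

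[13] J.F. Bonnans, S. Maroso and H. Zidani, "Error estimates for a stochastic impulse control problem", Appl. Math. Optim., **55**, 2007.

[14] J. Komlós, P. Major and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I", Z. Wahrsch. Verw. Gebiete, **32**, 1975.

[15] M. Arnaudon, A. Thalmaier and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below", Bull. Sci. Math., **130**, 2006.

[16] A. Thalmaier and F.-Y. Wang, "Gradient estimates for harmonic functions on regular domains in Riemannian manifolds", J. Funct. Anal., **155**, 1998.

[17] J.M. Harrison and M.I. Reiman, "Reflected Brownian motion on an orthant", Ann. Probab., **9**, 1981.

[18] H. Chen and D.D. Yao, *Fundamentals of Queueing Networks*, Springer, 2001.

[19] D.M. Mason and H.H. Zhou, "Quantile coupling inequalities and their applications", Probab. Surveys, **9**, 2012.

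[20] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[21] N. El Karoui and X. Tan, "Capacities, measurable selection and dynamic programming. Part I: abstract framework", arXiv:1310.3363, 2013.

[22] K. Ishii, "Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems", Funkcial. Ekvac., **36**, 1993.
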